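# Near-Optimal Sample Complexity for Robust Reward Learning under Partial Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Reward Learning (ReL), demonstrations and comparisons usually confine the unknown reward to a *feasible set* without determining it. Lazzati and Metelli proposed to guard against the worst reward in this set, and gave an algorithm that does so with polynomially many samples when the task is to compare two policies. In this paper, we determine how many samples this problem requires. We improve all four of their bounds, under a weaker assumption. We also prove lower bounds that match ours up to logarithmic factors for all sufficiently small accuracies $\epsilon$. With $S$ states, $A$ actions and horizon $H$, a $t$-suboptimal expert must supply $\widetilde\Theta(SAH^3/(t\epsilon^2))$ demonstrations. The previous bound was $\widetilde O(SAH^5/(\xi^2\epsilon^2))$, for a Slater margin $\xi\le t$. The main tool is a new property of behavior cloning: it preserves the suboptimality of the expert up to a small *relative* error, for all rewards at once.

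## 1 Introduction

Reward Learning (ReL) infers a reward function from feedback such as demonstrations [17] or comparisons. Many rewards typically explain the same feedback, so the reward is only *partially identifiable* [23]. These rewards form the *feasible set* [16].

Lazzati and Metelli [11] measure the cost of this ambiguity by the smallest worst-case loss that a decision can have over the feasible set. Their algorithm, Rob-ReL, treats the task of predicting the difference between the returns of two policies. It uses demonstrations, trajectory comparisons and policy comparisons. Their main theorem shows that it approximates both the best worst-case prediction and its loss from polynomially many samples.

That theorem leaves two questions open. First, it requires a reward that satisfies *every* constraint with a margin $\xi>0$, and it pays $1/\xi^2$ on every source of data. Which sources really need a margin? Second, it has no accompanying lower bound. What are the correct rates? We know of no later work that answers these questions.

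In this paper, we answer both. Table 1 summarizes the results.

| Source of data | Rob-ReL [11] | Theorem 1 | Lower bound (Theorem 2) |
|---|---|---|---|
| Policies to be assessed | $\frac{SAH^5}{\xi^2\epsilon^2}$ | $\frac{SAH^2}{\epsilon^2}$ | $\frac{SAH^2}{\epsilon^2}$ |
| Policies in a comparison | $\frac{SAH^5}{\xi^2\epsilon^2}$ | $\frac{SAH^4}{\xi^2\epsilon^2}$ | $\frac{SAH^4}{\xi^2\epsilon^2}$ |
| A $t$-suboptimal expert | $\frac{SAH^5}{\xi^2\epsilon^2}$ | $\frac{SAH^3}{t\epsilon^2}$ | $\frac{SAH^3}{t\epsilon^2}$ |
| That expert's environment | $\frac{S^2AH^5}{\xi^2\epsilon^2}$ | $\frac{SAH^5}{t^2\epsilon^2}+\frac{S^2AH^4}{t\epsilon}$ | $\frac{SAH^5}{t^2\epsilon^2}$ |

*Table 1. Numbers of trajectories for $\epsilon\le1$, without logarithmic factors. The assumption of [11] forces $\xi\le t\le H$.*

**Contributions.**

- We present Wit-ReL, an algorithm with the guarantees of Rob-ReL and smaller sample sizes. It needs a margin only for policy comparisons (Section 4).
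- We prove a relative-error bound for behavior cloning that is uniform over rewards. It yields the $1/t$ rate for demonstrations (Proposition 1).
- We prove a lower bound for each source of data, valid even when everything else is known exactly (Section 5).

Appendix A discusses related work. Appendices B and C contain the proofs.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$. The symbols $O,\Omega,\Theta$ and $C$ involve absolute constants only. The symbol $\widetilde O$ also hides powers of the logarithms of $S$, $A$, $H$, $1/\epsilon$, $1/t_i$, $m_{\rm D}$ and $\log(1/\delta)$. The squared Hellinger distance is $\mathsf h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

**Markov Decision Processes (MDPs).** An *environment* is an MDP without reward. It has $S$ states, $A$ actions, horizon $H$, an initial state $s_0$ and stage-dependent transitions $p$. All environments share the states, the actions and the horizon. We write $z=(h,s,a)$ for a stage-state-action triple and set $Z=SAH$. Rewards lie in $\mathfrak R=[0,1]^Z$. Rewards and value functions vanish after stage $H$.

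Policies are Markov and may be stochastic. Policy $\pi$ visits $z$ with probability $d^\pi(z)$, and visits state $s$ at stage $h$ with probability $d_h^\pi(s)$. The indicator vector of a trajectory $\omega$ is $d^\omega$. We set $J^\pi(r)=\langle d^\pi,r\rangle$ and $J^*(r)=\max_\pi J^\pi(r)$. Write $pV(z)=\sum_{s'}p(s'|z)V_{h+1}(s')$. For every $V$ with $V_{H+1}=0$, telescoping gives
$$\sum_z d^\pi(z)\big(r(z)+pV(z)-V_h(s)\big)=J^\pi(r)-V_1(s_0).\tag{1}$$

**Reward Learning.** In the framework of [11], feedback $\mathcal F$ defines a feasible set $\mathcal R_{\mathcal F}\subseteq\mathfrak R$ containing the target reward $r^\star$. An application $g$ assigns a loss $\mathcal L_g(r,x)$ to each decision $x$. The *uninformativeness* of the feedback is $\mathcal I=\min_x\max_{r\in\mathcal R_{\mathcal F}}\mathcal L_g(r,x)$.

## 3 The Family of ReL Problems

We study the family of problems in the main theorem of [11]. Two policies $\pi^1,\pi^2$ act in a target environment. With $c=d^{\pi^1}-d^{\pi^2}$, the loss of $x\in\mathbb R$ is $\mathcal L_g(r,x)=|x-\langle c,r\rangle|$. The feasible set consists of the $r\in\mathfrak R$ that satisfy the following constraints, each posed in its own environment.

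- **Demonstrations.** For $i\in[m_{\rm D}]$, we have $\mathrm{Sub}_i(r):=J_i^*(r)-\langle d^{\pi_{{\rm D},i}},r\rangle\le t_i$. Here $t_i\in(0,H]$ is known, and $J_i^*$ is the optimal return in the environment of expert $\pi_{{\rm D},i}$.
- **Trajectory comparisons.** We have $\langle d^{\omega}-d^{\omega'},r\rangle\le0$ for finitely many known pairs $(\omega,\omega')$.
- **Policy comparisons.** For $j\in[m_{\rm PC}]$, we have $\langle c_j,r\rangle\le0$, where $c_j=d^{\pi^1_{{\rm PC},j}}-d^{\pi^2_{{\rm PC},j}}$.

Let $M^\pm=\max_{r\in\mathcal R_{\mathcal F}}\langle\pm c,r\rangle$. The values of $\langle c,r\rangle$ over the feasible set form the interval $[-M^-,M^+]$. Hence, as noted in [11], the best decision and its loss are
$$x_{\mathcal F}=\tfrac12(M^+-M^-),\qquad \mathcal I=\tfrac12(M^++M^-).\tag{2}$$

**Finite data.** Policies and transitions are unknown. Each policy is observed only through a batch of independent trajectories. The batch sizes are $n^1,n^2,n_{{\rm D},i},n^1_{{\rm PC},j},n^2_{{\rm PC},j}$. The learner may also run episodes of its choice in any environment, and $N_{{\rm D},i}$ counts those in the environment of expert $i$. It must return $\widehat x$ and $\widehat{\mathcal I}$ with
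$$\mathcal L_g(r^\star,\widehat x)\le\mathcal I+\epsilon\qquad\text{and}\qquad|\widehat{\mathcal I}-\mathcal I|\le\epsilon.\tag{3}$$

## 4 Wit-ReL: Robust ReL through Witness Policies

Three observations guide the algorithm.

- Shrinking a reward preserves every comparison and scales down every $\mathrm{Sub}_i$. So demonstrations provide their own slack, and it suffices to estimate $\mathrm{Sub}_i$ with a small relative error.
- Behavior cloning achieves such an error from few demonstrations.
- We need not learn $J_i^*$ on all rewards. One mixture of policies per environment, which we call a *witness*, suffices to determine $M^+$, and another to determine $M^-$.

### 4.1 Wit-ReL

Set $\gamma=\epsilon/(48H)$ and $N_i^0=\lceil4H^2(SA+\log(8m_{\rm D}/\delta))/(\gamma t_i)^2\rceil$.

**Estimation.** Form $\widehat c$ and $\widehat c_j$ from empirical visit frequencies. Let $\widehat{\mathcal C}$ be the set of $r\in\mathfrak R$ that satisfy the trajectory comparisons and all the constraints $\langle\widehat c_j,r\rangle\le0$.

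For each expert, form its *clone*. At each stage and state, the clone plays the expert's empirical action frequencies, or a uniform action if that state was not seen. Run the clone for $N_i^0$ episodes, and let $\widehat d_i$ be the resulting visit frequencies.

**Optimization.** We describe how to estimate $M^+$. For $M^-$, replace $\widehat c$ by $-\widehat c$. Given vectors $w=(w_i)_i$, consider the linear program
$$U(w)=\max\big\{\langle\widehat c,r\rangle:\ r\in\widehat{\mathcal C},\ \ \langle w_i-\widehat d_i,r\rangle\le t_i\ \ \forall i\in[m_{\rm D}]\big\}.\tag{4}$$
If $m_{\rm D}=0$, its value is our estimate. Otherwise, we find $w$ by playing a repeated game.

Each expert's environment has its own copy of an online subroutine, Explorer (Appendix B.1), whose regret after $T$ episodes is at most $\mathrm{Reg}(T)=\widetilde O(\sqrt{SAH^3T}+S^2AH^3)$. Let $T_i$ be the least power of two with
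$$\mathrm{Reg}(T_i)\le\gamma t_iT_i\qquad\text{and}\qquad \gamma^2t_i^2T_i\ge8ZH+4H^2\log(m_{\rm D}+1).\tag{5}$$
Put $K=\max_iT_i$, $\rho_i=T_i/K$, $\alpha=Z/(\gamma K)$ and $\beta=\log(m_{\rm D}+1)/(\gamma K)$.

For each $i$, divide $[K]$ into $T_i$ consecutive blocks of equal length. Explorer $i$ announces a policy at the start of each block. At the end of the block, it receives the average of the rewards $r_k$ played in it. Let $\pi_{k,i}$ be its policy in round $k$. One *run* proceeds as follows.

1. Start from $r_1=0$ and the uniform distribution $\lambda_1$ on $\{0,\dots,m_{\rm D}\}$.
2. In round $k\in[K]$, treat each $i\in[m_{\rm D}]$ independently. With probability $\rho_i$, draw a *probe* episode $\omega$ from $\pi_{k,i}$ and set $v_{k,i}=(d^\omega-\widehat d_i)/(\rho_it_i)$. Otherwise set $v_{k,i}=0$.
3. With $u_{k,0}=0$ and $u_{k,i}=\langle v_{k,i},r_k\rangle-1$, end the round by updating
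$$r_{k+1}=\Pi_{\widehat{\mathcal C}}\Big(r_k+\alpha\Big(\frac{\widehat c}H-\sum_{i\ge1}\lambda_{k,i}v_{k,i}\Big)\Big),\qquad\lambda_{k+1,i}\propto\lambda_{k,i}e^{\beta u_{k,i}},$$
where $\Pi$ denotes Euclidean projection.
4. After round $K$, define witness $i$: it draws $k$ with probability proportional to $\lambda_{k,i}$ and follows $\pi_{k,i}$ for a whole episode. Run it $N_i^0$ times to get visit frequencies $\widehat w_i$. Return $U(\widehat w)$.

The estimate $\widehat M^+$ is a median of $\lceil8\log(8/\delta)\rceil$ independent runs, and likewise for $\widehat M^-$. Wit-ReL obtains $\widehat x$ and $\widehat{\mathcal I}$ by substituting these estimates into (2).

### 4.2 Theoretical Analysis

**Assumption 1 (Margin for policy comparisons).** There are $\xi>0$ and $\bar r\in\mathcal R_{\mathcal F}$ with $\langle c_j,\bar r\rangle\le-\xi$ for all $j\in[m_{\rm PC}]$.

This always holds when there are no policy comparisons, because $0\in\mathcal R_{\mathcal F}$. The Slater condition of [11] asks for margin $\xi$ in the other two kinds of constraint as well. It therefore implies Assumption 1. Since $\mathrm{Sub}_i\ge0$, it also implies $t_i\ge\xi$.

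**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon\in(0,2H]$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Wit-ReL satisfies (3) for every $r^\star\in\mathcal R_{\mathcal F}$, using*
$$n^1,n^2=O\Big(\frac{H^2}{\epsilon^2}\Big(SA+\log\frac1\delta\Big)\Big),\qquad n^1_{{\rm PC},j},n^2_{{\rm PC},j}=O\Big(\frac{H^4}{\xi^2\epsilon^2}\Big(SA+\log\frac{m_{\rm PC}}\delta\Big)\Big),$$
$$n_{{\rm D},i}=\widetilde O\Big(\frac{S(A+\epsilon)H^3}{t_i\,\epsilon^2}\log\frac1\delta\Big),\qquad N_{{\rm D},i}=\widetilde O\Big(\Big(\frac{SAH^5}{t_i^2\epsilon^2}+\frac{S^2AH^4}{t_i\,\epsilon}\Big)\log\frac1\delta\Big).$$
*It runs no episodes in the other environments.*

Only the policy comparisons pay for $\xi$. The cost of expert $i$ depends on its own $t_i$, however tight the other constraints are.

The second term of $N_{{\rm D},i}$ is at most the first when $t_i\epsilon\le H/S$. Under the assumption of [11], it is at most the earlier rate $S^2AH^5/(\xi^2\epsilon^2)$ when $\xi\epsilon\le H$, and so for all $\epsilon\le1$.

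A run has $K\le\max_iN_{{\rm D},i}$ rounds. Each round solves at most $m_{\rm D}+1$ convex programs of polynomial size, which we regard as solved exactly.

The bound on $n_{{\rm D},i}$ comes from the following result.

**Proposition 1 (Cloning preserves suboptimality).** *Let $\widehat\pi$ be the clone of a policy $\pi$ built from $n$ trajectories. Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$, and let $L=\log(7Z^2n/\delta)$. With probability at least $1-\delta$, every $r\in\mathfrak R$ satisfies*
$$|J^{\widehat\pi}(r)-J^\pi(r)|\le\gamma\big(J^*(r)-J^\pi(r)\big)+\frac{CL}{n}\Big(\frac{SAH\log^3(2H)}{\gamma}+SH^2\Big).$$

*Proof sketch of Proposition 1 and Theorem 1.* The cloning error is a martingale driven by the action gaps. Gaps can be as large as $H$ and depend on $SAH$ parameters, so a direct union bound loses a factor $H$. However, the optimal values at every $\nu$-th stage determine all gaps to accuracy $O(\nu)$. Thus fluctuations of size $\nu$ involve only $SH/\nu$ parameters. We chain over these scales, after a dyadic decomposition of time that controls the dependence within a trajectory.

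Given the proposition, a rescaling argument bounds the estimation error (Lemma 2). Duality and the players' regret bounds then show that the witnesses lose little (Lemma 3). ∎

## 5 Lower Bounds

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $S\ge C$, $A\ge3$, $H\ge C\log S$, $0<\epsilon\le H/(C\log Z)$, $\delta\le1/10$ and $\xi,t\in(0,H/16]$. Suppose an algorithm satisfies (3) with probability at least $1-\delta$ on every problem of one of the types below. Then the corresponding bound holds.*

*(a) No feedback: $n^1,n^2=\Omega\big(\frac{SAH^2}{\epsilon^2\log Z}\big)$.*

*(b) One policy comparison with margin $\xi$: $n^1_{{\rm PC},1},n^2_{{\rm PC},1}=\Omega\big(\frac{SAH^4}{\xi^2\epsilon^2\log Z}\big)$.*

*(c) One expert with $t_1=t$: $n_{{\rm D},1}=\Omega\big(\frac{SAH^3}{t\epsilon^2\log Z}\big)$.*

*(d) One expert with $t_1=t$, and trajectory comparisons: $\mathbb E\,N_{{\rm D},1}=\Omega\big(\frac{SAH^5}{t^2\epsilon^2}\log\frac1\delta\big)$ on some problem.*

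*Each bound holds even if the only unknown is the policy, or in (d) the environment, being sampled.*

The problems used in (b), (c) and (d) satisfy the full Slater condition of [11], with margins $\xi$, $t$ and $t/2$ respectively. So that stronger condition does not allow better rates.

*Proof sketch.* In (a)–(c), we make $M^+$ an affine function of the $\ell_1$ norm of $\Theta(SAH)$ hidden action biases. Moment matching shows that this norm is hard to estimate. In (c), the expert reveals only $O(t)$ biased choices per trajectory on average, which explains the factor $1/t$. In (d), changing one of $\Omega(SAH)$ transition probabilities by $O(t\epsilon/H^2)$ moves $M^+$ by at least $5\epsilon$. ∎

## 6 Conclusion

For small $\epsilon$, we have determined up to logarithmic factors how much data of each kind a robust comparison of two policies requires. A margin is needed only for policy comparisons. An expert's tolerance $t$ costs $1/t$ in demonstrations and $1/t^2$ in exploration.

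**Limitations and future work.** We do not know whether the term $S^2AH^4/(t_i\epsilon)$ is necessary, so the exploration rate is open for $t_i\epsilon>H/S$. The demonstration rate is open for $\epsilon>A$. Our lower bounds for batch data concern constant confidence. Finally, the gains are statistical: a round of Wit-ReL costs more than an iteration of Rob-ReL, and we claim no improvement in running time.

## A Additional Related Work

**Works on the feasible set.** The problem, the criterion (3) and the reduction (2) are from [11]. Rob-ReL estimates the experts' visit frequencies directly and learns their environments by reward-free exploration [15]. The sample complexity of learning the whole feasible set is studied in [16], and in [19] with suboptimal experts and a generative model. Kim et al. [10] study how constraints from several suboptimal demonstrators shrink the set, and they optimize a linear objective over it. Their guarantees concern the geometry of the set.

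**Works on behavior cloning.** Rajaraman et al. [20] prove a bound of order $SH^2/n$, up to logarithms, on the expected loss of cloning for a fixed reward. The last term of Proposition 1 has the same origin, namely rarely visited states. Foster et al. [4] give variance-dependent bounds for stochastic experts through the Hellinger distance between trajectory laws. In our setting that route multiplies a variance, which can be of order $Ht$, by a complexity of order $SAH$. Proposition 1 saves a factor $H$ over this product. Chaining with brackets is classical [18].

**Works on adversarial MDPs.** Tiapkin et al. [25] obtained regret $\widetilde O(\sqrt{SAH^7T})$ against oblivious rewards. Li and Tsuchiya [14] and Zhang [26] recently attained the minimax rate, which is $\widetilde O(\sqrt{SAH^3T})$ in our notation, even under bandit feedback. **The leading rate of Lemma 4 is therefore not new.** We prove that lemma because we need an explicit second term and rewards that react to the announced policies.

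Explorer uses confidence sets of visitation distributions [21], a log-barrier [12], and value functions to shift the rewards [8]. Temporal-difference errors are also used in [14] to correct the mismatch between estimated and true visitation distributions.

**Others.** Solving saddle-point problems with no-regret players is standard in apprenticeship learning [22, 24] and in sampling-based optimization [2]. Our batch lower bounds use moment matching [1, 7, 13]. The environment in Theorem 2(d) adapts the tree of [3].

## B Additional Results on Section 4

### B.1 Explorer

Explorer works in one environment for $T$ rounds and uses one episode per round. Set
$$L=5\log(2ZT),\qquad\eta=\frac1H\min\Big\{\frac1{128},\sqrt{\frac ZT}\Big\},\qquad\psi(x)=-\sum_z\log\Big(x(z)+\frac1T\Big).$$
Let $D_\psi$ be the Bregman divergence of $\psi$.

A fair coin assigns each episode either to a *model set* or to a *reserve*. Before round $k$, let $n_k(z)$ and $\widehat p_k(\cdot|z)$ be the visit counts and empirical transitions of the model set. Let $\nu_k(z)$ be the number of reserve transitions from $z$ read so far. We call $z$ *open* if $\nu_k(z)+1\le n_k(z)/4-2L$, and *closed* otherwise.

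Let $\mathcal P_k$ be the set of transition models $q$ such that
$$\big(\sqrt{q(s'|z)}-\sqrt{\widehat p_k(s'|z)}\big)^2\le L/n_k(z)\qquad\text{for all }s'\text{ and all }z\text{ with }n_k(z)>0.$$
Let $\mathcal K_k$ be the set of visitation distributions of all policies under all $q\in\mathcal P_k$. Each $q(s'|z)$ is confined to an interval. Hence $\mathcal K_k$ is a polytope, described by polynomially many linear constraints on the variables $x(z)q(s'|z)$.

Start from $x_1=\arg\min_{\mathcal K_1}\psi$. Round $k$ has four steps.

1. Choose $\pi_k$ and $q_k\in\mathcal P_k$ that generate $x_k$. Announce $\pi_k$ and receive $r_k$. Let $V^k$ be the value function of $\pi_k$ for $r_k$ under $q_k$, and put $\tau_k(z,s')=r_k(z)+V^k_{h+1}(s')-V^k_h(s)\in[-H,H]$.
2. With $y_k=x_k+1/T$, *request* each $z$ independently with probability $y_k(z)/64$.
   - If $z$ is not requested, set $Y_k(z)=0$.
   - If $z$ is requested and open, read its next unread reserve transition $s'$ and set $Y_k(z)=\tau_k(z,s')$. If there is none, set $Y_k(z)=H$.
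   - If $z$ is requested and closed, set $Y_k(z)=H$. We call this a *denial*.
3. Run one episode of $\pi_k$ and store it according to the coin.
4. With $\widehat g_k(z)=64Y_k(z)/y_k(z)$, let $x_{k+1}$ maximize $\eta\langle x,\widehat g_k\rangle-D_\psi(x,x_k)$ over $\mathcal K_{k+1}$.

### B.2 Proof of Theorem 1

Let $\mathcal E$ be the event that, for all $r\in\mathfrak R$, $i$ and $j$,
$$|\langle\widehat c-c,r\rangle|\le\gamma H,\qquad|\langle\widehat c_j-c_j,r\rangle|\le\gamma\xi,\qquad|\langle\widehat d_i-d^{\pi_{{\rm D},i}},r\rangle|\le\gamma\big(\mathrm{Sub}_i(r)+t_i\big).$$
With the stated batch sizes, Lemma 1 shows that each of the first two conditions fails with probability at most $\delta/8$.

For the third, apply Proposition 1 with confidence $\delta/(8m_{\rm D})$. Its additive term is at most $\gamma t_i/2$ once
$$n_{{\rm D},i}=\widetilde O\Big(\Big(\frac{SAH}{\gamma^2t_i}+\frac{SH^2}{\gamma t_i}\Big)\log\frac1\delta\Big),$$
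which is the stated size. By Lemma 1, the $N_i^0$ episodes of the clone add an error of at most $\gamma t_i/2$, except with probability $\delta/(8m_{\rm D})$. Thus $\mathbb P(\mathcal E)\ge1-\delta/2$.

Condition on estimates for which $\mathcal E$ holds, and define
$$\mathcal R^\circ=\{r\in\widehat{\mathcal C}:J_i^*(r)-\langle\widehat d_i,r\rangle\le t_i\ \forall i\},\qquad M^\circ=\max_{r\in\mathcal R^\circ}\langle\widehat c,r\rangle.$$
Both $M^\circ$ and all values of $U$ lie in $[0,H]$. Let $\bar w_i$ be the true visitation distribution of witness $i$. We bound three errors.

- Lemma 2 gives $|M^\circ-M^+|\le7\gamma H$.
- Lemma 3 and Markov's inequality give $0\le U(\bar w)-M^\circ\le40\gamma H$ with probability at least $7/8$.
- By Lemma 1, with probability at least $7/8$ we have $|\langle\widehat w_i-\bar w_i,r\rangle|\le\gamma t_i$ for all $i$ and $r$. Dividing by $1+\gamma$ then maps feasible points of either program, $U(\widehat w)$ or $U(\bar w)$, to feasible points of the other. So $|U(\widehat w)-U(\bar w)|\le\gamma H$.

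Each run therefore has error at most $48\gamma H=\epsilon$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $\delta/8$. The same argument applies to $M^-$. By (2), both $\widehat x$ and $\widehat{\mathcal I}$ are then within $\epsilon$ of their targets, which gives (3).

It remains to count episodes. In environment $i$, a run uses $T_i+N_i^0$ episodes and a binomial number of probes with mean $T_i$. By (F2) below, with probability at least $1-\delta/4$, the total number of probes in each environment is at most twice its mean plus $\log(4m_{\rm D}/\delta)$. Solving (5) gives
$$T_i=\widetilde O\Big(\frac{SAH^3}{\gamma^2t_i^2}+\frac{S^2AH^3}{\gamma t_i}\Big).$$
There are $O(\log(1/\delta))$ runs, so these terms contribute the stated bound on $N_{{\rm D},i}$.

Finally, each witness needs only failure probability $1/(8m_{\rm D})$. Step 4 can therefore stop after the number of episodes given by $N_i^0$ with $\delta=1$, and we use this count there. It is $O(T_i)$. The clone's $N_i^0$ episodes are run only once, and they also fit within the stated bound. ∎

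#### B.2.1 Concentration

We use three standard facts.

**(F1) Freedman's inequality.** Let martingale differences satisfy $|X_l|\le b$, with total conditional variance at most $v$. For $0<\theta\le1/b$ and $\iota>0$, we have $|\sum_lX_l|\le\theta v+\iota/\theta$ with probability at least $1-2e^{-\iota}$.

**(F2) Adapted counts.** Let $X_l\in\{0,1\}$ be adapted, with conditional means $\mu_l$. Each of the inequalities
$$\sum_{l\le k}X_l\le2\sum_{l\le k}\mu_l+\iota,\qquad\sum_{l\le k}X_l\ge\frac12\sum_{l\le k}\mu_l-\iota$$
holds for all $k$ with probability at least $1-e^{-\iota}$. This is Ville's inequality for the supermartingales $\exp\sum(X_l-2\mu_l)$ and $\exp\sum(\mu_l/2-X_l)$.

**(F3) Hellinger chain rule** ([6]; [5, Lemma D.2]). For two laws $P,Q$ of a finite sequence $(X_l)_l$,
$$\mathsf h^2(P,Q)\le7\,\mathbb E_P\sum_l\mathsf h^2\big(P(X_l\in\cdot\mid X_{<l}),\,Q(X_l\in\cdot\mid X_{<l})\big).$$

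**Lemma 1.** *Let $\widehat d$ be the visit frequencies of $n$ i.i.d. trajectories with visitation distribution $d$. With probability at least $1-\delta$,*
$$\max_{r\in\mathfrak R}|\langle\widehat d-d,r\rangle|\le H\sqrt{(SA+\log(1/\delta))/n}.$$

*Proof.* The left side equals $\frac12\|\widehat d-d\|_1$. Its mean is at most $\frac12\sum_z\sqrt{d(z)/n}\le\frac H2\sqrt{SA/n}$. Replacing one trajectory changes it by at most $H/n$. McDiarmid's inequality adds $H\sqrt{\log(1/\delta)/(2n)}$, and Cauchy–Schwarz combines the two terms. ∎

**Proof of Proposition 1.** Write $d=d^\pi$. Let $(s_h^j,a_h^j)$ be the data and $n_h(s)$ the visit counts. Call $(h,s)$ *heavy* if $d_h(s)\ge32L/n$, and *light* otherwise. Let $\widetilde\pi$ agree with $\widehat\pi$ on heavy pairs and with $\pi$ on light pairs, and write $\widetilde d=d^{\widetilde\pi}$.

*Step 1: a martingale.* Set $w_h(s)=\widetilde d_h(s)/n_h(s)$ if $(h,s)$ is heavy, $n_h(s)\ge nd_h(s)/2$ and $\widetilde d_h(s)\le2d_h(s)$. Otherwise set $w_h(s)=0$. In all cases,
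$$w_h(s)\le4/n,\qquad n_h(s)w_h(s)^2\le8d_h(s)/n.$$
For a fixed function $\phi$ with $\sum_a\pi_h(a|s)\phi_h(s,a)=0$ for all $(h,s)$, define
$$\Lambda(\phi)=\sum_{h=1}^H\sum_{j=1}^nw_h(s_h^j)\,\phi_h(s_h^j,a_h^j).$$
Reveal the data stage by stage: first all the states of a stage, then its actions one at a time. The weights $w_h$ are known before the actions of stage $h$. So $\Lambda(\phi)$ is a sum of martingale differences bounded by $4\|\phi\|_\infty/n$, with total conditional variance at most $8\langle d,\phi^2\rangle/n$.

Let $\mathcal B$ be a set of stages and $\ell$ a length such that the windows $(b-\ell,b]$, $b\in\mathcal B$, are disjoint subsets of $[H]$. Given functions $f_b(s,a)\in[0,B]$ for $b\in\mathcal B$, put
$$\phi^f_h(s,a)=\mathbb E^\pi[f_b(s_b,a_b)\mid s_h=s,a_h=a]-\mathbb E^\pi[f_b(s_b,a_b)\mid s_h=s]\qquad\text{for }h\in(b-\ell,b],$$
and $\phi_h^f=0$ outside the windows. Then $|\phi^f|\le B$. Within a window, these terms are orthogonal increments of the Doob martingale of $f_b(s_b,a_b)$. Hence
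$$\langle d,(\phi^f)^2\rangle\le\sum_b\mathbb E^\pi f_b^2\le B\langle d,f\rangle,\qquad\text{where }\langle d,f\rangle=\sum_b\mathbb E^\pi f_b.$$
For fixed $f$ and $\gamma'\in(0,1]$, apply (F1) with $\theta=\gamma'n/(8B)$. With probability at least $1-2e^{-\iota}$,
$$|\Lambda(\phi^f)|\le\gamma'\langle d,f\rangle+\frac{8B\iota}{\gamma'n}.\tag{6}$$

*Step 2: the martingale represents the cloning error.* For each $(h,s)$, apply (6) with $\mathcal B=\{h\}$, $\ell=h$, $f$ the indicator of state $s$, $\gamma'=1/2$ and $\iota=L$. Also require $n_h(s)\ge nd_h(s)/2$ on all heavy pairs. By (6) and the Chernoff bound, all these events hold except with probability $3Ze^{-L}$.

On these events, we claim that $w_h(s)=\widetilde d_h(s)/n_h(s)$ on all heavy pairs. Suppose this holds before stage $h$. Apply (1) to $\widetilde\pi$, with the indicator $f$ as the reward and the value function of $\pi$ as $V$. Light pairs contribute zero, and so does stage $h$. We obtain $\widetilde d_h(s)-d_h(s)=\langle\widetilde d,\phi^f\rangle=\Lambda(\phi^f)$, and therefore
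$$\widetilde d_h(s)\le\tfrac32d_h(s)+16L/n.$$
This is at most $2d_h(s)$ on heavy pairs, which completes the induction. On light pairs it is at most $64L/n$.

The policies $\widehat\pi$ and $\widetilde\pi$ can be coupled until they first visit a light pair. Let $A^r$ be the advantage function of $\pi$ under $r$. Using (1) again, we get for all $r$
$$|J^{\widehat\pi}(r)-J^{\widetilde\pi}(r)|\le\frac{64SH^2L}n,\qquad J^{\widetilde\pi}(r)-J^\pi(r)=\Lambda(A^r).\tag{7}$$

*Step 3: decomposing time.* Let $V^r$ be the optimal value function for $r$. Define the gaps $\Delta_h(s,a)=V^r_h(s)-r(z)-pV^r(z)\ge0$. By (1), $\langle d,\Delta\rangle=J^*(r)-J^\pi(r)$. Telescoping from stage $h$ gives
$$-A_h^r(s,a)=\mathbb E^\pi\Big[\sum_{k\ge h}\Delta_k\,\Big|\,s_h=s,a_h=a\Big]-\mathbb E^\pi\Big[\sum_{k\ge h}\Delta_k\,\Big|\,s_h=s\Big].$$
Let $\ell$ range over the $D=1+\lfloor\log_2H\rfloor$ powers of two in $[H]$. Let $\mathcal B_\ell$ be the set of odd multiples of $\ell$ in $[H]$. For $b\in\mathcal B_\ell$, define
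$$\begin{aligned}u_b^\ell(s,a)&=\mathbb E^\pi\Big[\sum_{b\le k<b+\ell}\Delta_k\,\Big|\,s_b=s,a_b=a\Big]\\&=V^r_b(s)-\mathbb E^\pi\Big[\sum_{b\le k<b+\ell}r_k+V^r_{b+\ell}(s_{b+\ell})\,\Big|\,s_b=s,a_b=a\Big],\end{aligned}\tag{8}$$
where terms beyond stage $H$ are zero.

For any $h\le k$, exactly one pair $(\ell,b)$ with $b\in\mathcal B_\ell$ satisfies $b-\ell<h\le b\le k<b+\ell$. Indeed, $b$ must be the unique integer in $[h,k]$ divisible by the largest power of two, and that integer works. Also, for fixed $\ell$, the intervals $[b,b+\ell)$ are disjoint. Consequently
$$-A^r=\sum_\ell\phi^{u^\ell},\qquad\langle d,u^\ell\rangle\le J^*(r)-J^\pi(r).\tag{9}$$

*Step 4: chaining over scales.* For a power of two $\nu$, call two rewards $r,r'$ *$\nu$-equivalent* if $\lfloor V_b^r(s)\rfloor=\lfloor V_b^{r'}(s)\rfloor$ for every state $s$ and every multiple $b\le H$ of $\nu$. There are at most $(H+1)^{SH/\nu}$ classes, and the classes grow with $\nu$.

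Equivalent rewards satisfy $\|V_h^r-V_h^{r'}\|_\infty\le\nu$ at every stage. To see this, note that the difference is at most $1$ at multiples of $\nu$ and is zero at stage $H+1$. Each Bellman backup increases it by at most $1$. By (8), for $\nu\ge\ell$ the functions $u^\ell$ of equivalent rewards differ by at most $2\nu+\ell\le3\nu$.

Let $u^{\ell,\nu}$ be the pointwise infimum of $u^\ell$ over the $\nu$-class of $r$. Then
$$0\le u^{\ell,2\nu}\le u^{\ell,\nu}\le u^\ell\le u^{\ell,\nu}+3\nu.$$
For $\nu>H$ there is a single class, which contains the zero reward, so $u^{\ell,\nu}=0$. Thus $u^\ell$ is the sum of the following nonnegative pieces.

- For each power of two $\nu\in[\ell,H]$, the piece $u^{\ell,\nu}-u^{\ell,2\nu}$. It is bounded by $6\nu$. As $r$ varies, it ranges over a deterministic family of log-cardinality at most $ZL/\nu$.
- The piece $u^\ell-u^{\ell,\ell}$, rounded down to multiples of $1/n$. It is bounded by $3\ell$ and has at most $Z/\ell$ coordinates. Its family has log-cardinality at most $ZL/\ell$.
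- A rounding error bounded by $1/n$. It contributes at most $4H/n$ to $|\Lambda|$.

Apply (6) to each member of each family $\mathcal G$, with $\gamma'=\gamma/D$ and $\iota=\log|\mathcal G|+L$. In every case $B\iota\le12ZL$. There are at most $D(D+1)$ families, so the total failure probability is at most $2D(D+1)e^{-L}\le4Z^2e^{-L}$.

Summing over the pieces and using (9), we obtain for all $r$
$$|\Lambda(A^r)|\le\frac\gamma D\sum_\ell\langle d,u^\ell\rangle+O\Big(\frac{D^3ZL}{\gamma n}\Big)\le\gamma\big(J^*(r)-J^\pi(r)\big)+O\Big(\frac{D^3ZL}{\gamma n}\Big).$$
Together with (7), this is the claim. The total failure probability is at most $7Z^2e^{-L}\le\delta$. ∎

#### B.2.2 Bounding the Estimation Error

**Lemma 2.** *Under Assumption 1 and on $\mathcal E$, we have $|M^\circ-M^+|\le7\gamma H$.*

*Proof.* For $r\in\mathfrak R$, set $r'=(1-\gamma)r+\gamma\bar r$ and $r''=r'/(1+2\gamma)$. Then $\|r''-r\|_\infty\le3\gamma$. We show that $r\mapsto r''$ maps each of $\mathcal R_{\mathcal F}$ and $\mathcal R^\circ$ into the other. Trajectory comparisons are clearly preserved. All constraint functions are convex and positively homogeneous.

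Let $r\in\mathcal R_{\mathcal F}$. Then $\langle c_j,r'\rangle\le-\gamma\xi$, so $\langle\widehat c_j,r'\rangle\le0$. Also $\mathrm{Sub}_i(r')\le t_i$, so $J_i^*(r')-\langle\widehat d_i,r'\rangle\le(1+2\gamma)t_i$. Hence $r''\in\mathcal R^\circ$.

Let $r\in\mathcal R^\circ$. Then $\langle c_j,r\rangle\le\gamma\xi$, so $\langle c_j,r'\rangle\le0$. Also $(1-\gamma)\mathrm{Sub}_i(r)\le(1+\gamma)t_i$, so $\mathrm{Sub}_i(r')\le(1+2\gamma)t_i$. Hence $r''\in\mathcal R_{\mathcal F}$.

Since $\|c\|_1\le2H$, the map changes $\langle c,r\rangle$ by at most $6\gamma H$. Replacing $c$ by $\widehat c$ costs at most $\gamma H$ more. ∎

#### B.2.3 Bounding the Witness Error

**Lemma 3.** *Fix $\widehat c$, $\widehat{\mathcal C}$ and all $\widehat d_i$. In one run, $U(\bar w)\ge M^\circ$ always, and $\mathbb E\,U(\bar w)\le M^\circ+5\gamma H$.*

*Proof.* The first claim follows from $\langle\bar w_i,r\rangle\le J_i^*(r)$. For the second, define
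$$\Phi(r,\lambda,w)=\frac{\langle\widehat c,r\rangle}H-\sum_{i\ge1}\lambda_i\Big(\frac{\langle w_i-\widehat d_i,r\rangle}{t_i}-1\Big).$$

*Duality.* For $r\in\widehat{\mathcal C}$, let $\chi=\max\{0,\max_i(J_i^*(r)-\langle\widehat d_i,r\rangle)/t_i-1\}$. Then $r/(1+\chi)\in\mathcal R^\circ$, so
$$\langle\widehat c,r\rangle\le(1+\chi)M^\circ\le M^\circ+\chi H.$$
Thus $\langle\widehat c,r\rangle/H-\chi\le M^\circ/H$. The left side is a minimum of finitely many affine functions of $r$, indexed by $0$ and by the pairs $(i,\text{deterministic policy})$. The minimax theorem gives a distribution $\lambda^*$ and mixtures $w_i^*$ of true visitation distributions such that
$$\Phi(r,\lambda^*,w^*)\le M^\circ/H\qquad\text{for all }r\in\widehat{\mathcal C}.\tag{10}$$
They do not depend on the randomness of the run.

Write $w_{k,i}=d^{\pi_{k,i}}$ and $\sigma^2=\max_i(\rho_it_i^2)^{-1}$, and note that $\sigma^2\ge H^{-2}$. By (5),
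$$\big(8ZH+4H^2\log(m_{\rm D}+1)\big)\sigma^2\le\gamma^2K.$$
Given the past, $v_{k,i}$ has mean $(w_{k,i}-\widehat d_i)/t_i$, and $\|v_{k,i}\|_2^2$ has mean at most $2H\sigma^2$.

*The reward player.* Its update direction is an unbiased estimate of $\nabla_r\Phi(r,\lambda_k,w_k)$, with mean squared norm at most $8H\sigma^2$. The standard bound for projected gradient ascent shows that its expected regret on the sampled directions is at most
$$\frac Z{2\alpha}+4\alpha KH\sigma^2\le\gamma K.$$
The sampling errors are martingale differences. The expected maximum over $r\in\mathfrak R$ of the inner product of $r$ with their sum is therefore at most $\sqrt{8ZKH\sigma^2}\le\gamma K$. Their inner products with $r_k$ have mean zero. Hence
$$\mathbb E\max_{r\in\widehat{\mathcal C}}\sum_k\Phi(r,\lambda_k,w_k)\le\mathbb E\sum_k\Phi(r_k,\lambda_k,w_k)+2\gamma K.\tag{11}$$

*The constraint player.* We have $|u_{k,i}|\le2H/(\rho_it_i)$, so (5) gives $\beta|u_{k,i}|\le1$. The conditional second moment of $u_{k,i}$ is at most $4H^2\sigma^2$. Exponential weights satisfies
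$$\sum_k\langle\lambda^*-\lambda_k,u_k\rangle\le\frac{\log(m_{\rm D}+1)}\beta+\beta\sum_{k,i}\lambda_{k,i}u_{k,i}^2.$$
Each term on the right has mean at most $\gamma K$. Therefore
$$\mathbb E\sum_k\Phi(r_k,\lambda_k,w_k)\le\mathbb E\sum_k\Phi(r_k,\lambda^*,w_k)+2\gamma K.\tag{12}$$

*The explorers.* The rewards sent to Explorer $i$ depend on its episodes and coins only through its announced policies. Lemma 4 and (5) give $\mathbb E\sum_k\langle w_i^*-w_{k,i},r_k\rangle\le(K/T_i)\mathrm{Reg}(T_i)\le\gamma t_iK$. Thus
$$\mathbb E\sum_k\Phi(r_k,\lambda^*,w_k)\le\mathbb E\sum_k\Phi(r_k,\lambda^*,w^*)+\gamma K.\tag{13}$$

Finally, $\sum_k\lambda_{k,i}w_{k,i}=(\sum_k\lambda_{k,i})\bar w_i$. So every $r$ that is feasible for $U(\bar w)$ satisfies $K\langle\widehat c,r\rangle/H\le\sum_k\Phi(r,\lambda_k,w_k)$. Chaining (11), (12), (13) and (10) completes the proof. ∎

**Lemma 4.** *Suppose that each reward $r_k\in\mathfrak R$ given to Explorer is a function of $\pi_1,\dots,\pi_k$ and of a random seed independent of Explorer's sampling randomness. For every fixed policy with visitation distribution $d^*$,*
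$$\mathbb E\sum_{k=1}^T\langle d^*-d^{\pi_k},r_k\rangle\le\mathrm{Reg}(T):=C\log^2(2ZT)\big(\sqrt{SAH^3T}+S^2AH^3\big).$$

*Proof.* We use the notation of Appendix B.1 and write $d_k=d^{\pi_k}$. We repeatedly use
$$a\le2b+2(\sqrt a-\sqrt b)^2\qquad\text{for }a,b\ge0.\tag{14}$$

*Step 1: an ideal process.* Give each $z$ an infinite i.i.d. tape with law $p(\cdot|z)$, and let reserve episodes take their transitions from these tapes in order. The *ideal* process reads the tapes directly, whether or not a reserve episode has reached the entry. The two processes agree until the real one finds no unread transition at a requested open $z$.

In the real process, let $n_k'(z)$ be the reserve count. By (F2), except with probability $2Ze^{-L}$, for all $k$ and $z$,
$$n_k(z)\le\sum_{j<k}d_j(z)+L,\qquad n_k'(z)\ge\frac14\sum_{j<k}d_j(z)-L.$$
Then $n_k'(z)\ge n_k(z)/4-2L$, so an open $z$ always has an unread transition. The two expected regrets therefore differ by $O(1)$.

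From now on we study the ideal process. There, every transition read is a fresh draw from $p(\cdot|z)$, independent of the past. Let $\mathbb E_k$ denote expectation given the past and $r_k$.

Let $\mathcal G$ be the event that, for all $k$ and $z$:

- $p\in\mathcal P_k$;
- $n_k(z)\ge\frac14\sum_{j<k}d_j(z)-L$;
- the number of requests for $z$ in rounds $1,\dots,k$ is at most $\frac1{32}\sum_{j\le k}y_j(z)+L$.

The Chernoff bound, with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, controls the first item. Fact (F2) controls the other two. Hence $\mathbb P(\mathcal G^c)\le(2ZST+2Z)e^{-L}\le(ZT)^{-3}$. The random sums that we bound on $\mathcal G$ are always $O(Z^2T^2)$, so $\mathcal G^c$ adds $O(1)$ to their means.

*Step 2: model error and denials.* Define
$$\kappa_k(z)=\mathsf h^2\big(p(\cdot|z),q_k(\cdot|z)\big),\qquad e_k=\sum_z\big(\sqrt{x_k(z)}-\sqrt{d_k(z)}\big)^2,\qquad\Gamma=\mathbb E\sum_k\langle d_k,\kappa_k\rangle.$$
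On $\mathcal G$, $\kappa_k(z)\le4SL/\max\{1,n_k(z)\}$. The count $n_k(z)$ increases with conditional probability $d_k(z)/2$. A harmonic sum therefore gives $\Gamma=O(SZL^2)$.

Apply (F3) to the trajectory laws of $\pi_k$ under $p$ and $q_k$, and use data processing at each stage. Together with (14) and $\kappa_k\le2$, this gives
$$e_k\le7H\langle d_k,\kappa_k\rangle,\qquad\langle x_k,\kappa_k\rangle\le2\langle d_k,\kappa_k\rangle+4e_k\le30H\langle d_k,\kappa_k\rangle.\tag{15}$$

Suppose the last denial at $z$ occurs in round $k$. Then more than $n_k(z)/4-2L-1$ earlier requests for $z$ were served. On $\mathcal G$, the number of denials at $z$ is thus at most
$$\frac1{32}\sum_{j<k}\big(x_j(z)-2d_j(z)\big)+O(L)\le\sum_j\big(\sqrt{x_j(z)}-\sqrt{d_j(z)}\big)^2+O(L).$$
So the expected total number of denials is $W=O(H\Gamma+ZL)$.

*Step 3: decomposing the regret.* Let $g_k(z)=\sum_{s'}p(s'|z)\tau_k(z,s')$. By (1),
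$$\langle d^*-d_k,r_k\rangle=\langle d^*-x_k,g_k\rangle+\langle x_k-d_k,g_k\rangle.\tag{16}$$

Consider the second term. The function $g_k-(p-q_k)V^k$ is the advantage of $\pi_k$ under $q_k$. It has zero inner product with both $x_k$ and $d_k$, since both choose actions according to $\pi_k$. Total variation is at most $\mathsf h$, so $|(p-q_k)V^k|\le H\sqrt{\kappa_k}$. Cauchy–Schwarz and (15) give
$$|\langle x_k-d_k,g_k\rangle|\le H\sqrt{2e_k\langle x_k+d_k,\kappa_k\rangle}=O\big(H^2\langle d_k,\kappa_k\rangle\big).$$

Consider the first term. We have $\mathbb E_k\widehat g_k(z)=g_k(z)$ at open $z$, and $\mathbb E_k\widehat g_k(z)=H\ge g_k(z)$ at closed $z$. Therefore
$$\langle d^*-x_k,g_k\rangle\le\mathbb E_k\langle d^*-x_k,\widehat g_k\rangle+2H\sum_{z\text{ closed}}x_k(z).$$
The last sum is at most $64$ times the conditional expected number of denials in round $k$. Summing (16), the expected regret is at most
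$$\mathbb E\sum_k\langle d^*-x_k,\widehat g_k\rangle+128HW+O(H^2\Gamma).\tag{17}$$

*Step 4: mirror descent.* On $\mathcal G$, $d^*\in\mathcal K_{k+1}$. Optimality of $x_{k+1}$ gives
$$\eta\langle d^*-x_k,\widehat g_k\rangle\le D_\psi(d^*,x_k)-D_\psi(d^*,x_{k+1})+\big[\eta\langle x_{k+1}-x_k,\widehat g_k\rangle-D_\psi(x_{k+1},x_k)\big].$$
Put $v_z=64\eta Y_k(z)\in[-\frac12,\frac12]$. Maximizing the bracket coordinate by coordinate bounds it by $\sum_z(-v_z-\log(1-v_z))\le\sum_zv_z^2$. Optimality of $x_1$ gives $D_\psi(d^*,x_1)\le\psi(d^*)-\psi(x_1)\le Z\log(T+1)$. So, on $\mathcal G$,
$$\sum_k\langle d^*-x_k,\widehat g_k\rangle\le\frac{Z\log(T+1)}\eta+64^2\eta\sum_{k,z}Y_k(z)^2.\tag{18}$$

Along a trajectory of $\pi_k$ under $q_k$, the terms $\tau_k$ are martingale differences whose sum is the centered return. Hence $\sum_{z,s'}x_k(z)q_k(s'|z)\tau_k(z,s')^2\le H^2$. Using (14) to replace $q_k$ by $p$, we get
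$$\sum_{z,s'}y_k(z)p(s'|z)\tau_k(z,s')^2\le2H^2+2H^2\langle x_k,\kappa_k\rangle+\frac{ZH^2}T.$$
Including the denials, $\mathbb E\sum_{k,z}Y_k(z)^2=O(H^2T+H^3\Gamma+H^2Z+H^2W)$.

Substitute this into (18) and (17), and use $\eta H\le1$. The expected regret is
$$O\big(ZL/\eta+\eta H^2T+H^2\Gamma+HW+HZ\big)=O\big(LH\sqrt{ZT}+L^2H^2SZ\big).\qquad∎$$

## C Proof of Theorem 2

The law of the data does not depend on which feasible reward is $r^\star$. Apply (3) to a maximizer and to a minimizer of $\langle c,r\rangle$. With probability at least $1-2\delta$, this gives $|\widehat x-x_{\mathcal F}|\le\epsilon$ and $|\widehat{\mathcal I}-\mathcal I|\le\epsilon$. So $\widehat x+\widehat{\mathcal I}$ estimates $M^+$ within $2\epsilon$ with probability at least $1-2\delta\ge4/5$. We bound the cost of such an estimate.

### C.1 Batch Data: Parts (a), (b) and (c)

All environments move to a uniformly random state, whatever the action. Single out a *null* action, and form $P=\lfloor(A-1)/2\rfloor$ disjoint pairs from the other actions. Label the two actions of each pair by signs $\sigma=\pm1$.

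A *cell* $j$ consists of a stage $h\ge2$, a state and a pair. With $H'=H-1$, there are $k'=H'SP$ cells. We write $\mathrm{avg}$ for a uniform average over cells, or over cells and signs.

For $\rho\in[0,1]$ and $\vartheta\in[-1,1]^{k'}$, define the policy $\pi[\rho,\vartheta]$ as follows. At stage 1 it plays null. At later stages it plays null with probability $1-\rho$. Otherwise it picks a uniform pair, which determines a cell $j$, and plays sign $\sigma$ with probability $(1+\sigma\vartheta_j)/2$. With $y_j=r(j,+)-r(j,-)\in[-1,1]$, we have
$$J^{\pi[1,\vartheta]}(r)-J^{\pi[1,\vartheta']}(r)=\frac{H'}2\,\mathrm{avg}\,(\vartheta_j-\vartheta_j')y_j.\tag{19}$$
Every $y\in[-1,1]^{k'}$ arises from some reward.

The unknown parameter $\theta$ is supported on a fixed set of $k=\lfloor k'/3\rfloor$ *hidden* cells. Let $F=\mathrm{avg}\,|\theta_j|$. It equals $\|\theta\|_1/k$ times a known factor in $[\frac14,\frac13]$.

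A trajectory of $\pi[\rho,\cdot]$ uses a given cell with probability $q=\rho/(SP)$. Only the signs played in hidden cells carry information about $\theta$. In (b), these signs have mean $\kappa+\theta_j$ for a known $\kappa$, or mean $-\theta_j$. Lemma 5 below covers all cases. It shows that estimating $F$ within $a$ requires
$$n=\Omega\Big(\frac{SA}{\rho\,a^2\log Z}\Big),\tag{20}$$
even if $\|\theta\|_\infty=O(a\log Z)$, provided $a\log Z$ is below a small constant. The condition $\epsilon\le H/(C\log Z)$ ensures this, together with the bounds on $\|\theta\|_\infty$ used below.

**(a)** Take $\pi^1=\pi[1,\theta]$ and $\pi^2=\pi[1,0]$. By (19), $M^+=H'F/2$. Apply (20) with $\rho=1$ and $a=4\epsilon/H'$. Exchanging the policies gives the bound for $n^2$.

**(b)** Let $\kappa=3\xi/H'\le1/4$ and $\|\theta\|_\infty\le\kappa$. Take $\pi^1=\pi[1,\mathbf 1]$ and $\pi^2=\pi[1,0]$. The compared policies are $\pi[1,\kappa\mathbf 1+\theta]$ and $\pi[1,0]$. The objective is $\frac{H'}2\mathrm{avg}\,y_j$, and the constraint is
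$$\frac{H'}2\,\mathrm{avg}\,(\kappa+\theta_j)y_j\le0.$$
The choice $y=-\mathbf 1$ has margin at least $H'\kappa/3=\xi$.

Every feasible $y$ satisfies $\kappa\,\mathrm{avg}\,y_j\le-\mathrm{avg}\,\theta_jy_j\le F$. To attain equality, set $y_j=-\mathrm{sign}(\theta_j)$ on hidden cells. Give the other cells the common value that makes the constraint tight. This value lies in $[-1,1]$, because $2\kappa k\le\kappa(k'-k)$.

Hence $M^+=H'F/(2\kappa)$. Apply (20) with $\rho=1$ and $a=4\kappa\epsilon/H'=\Theta(\xi\epsilon/H^2)$. Comparing $\pi[1,\kappa\mathbf 1]$ with $\pi[1,-\theta]$ gives the same constraint, and so the bound for $n^2_{{\rm PC},1}$.

**(c)** The expert is $\pi[\rho,\theta]$ with $\rho=2t/H'$. Let $\pi^1$ always play null, and take $\pi^2=\pi[1,0]$. Actions do not affect transitions, so the gaps are $\Delta_h(s,a)=\max_{a'}r_h(s,a')-r_h(s,a)\in[0,1]$. We have
$$\langle c,r\rangle\le H'\,\mathrm{avg}\,\Delta(j,\sigma),\qquad\mathrm{Sub}_1(r)\ge2t\,\mathrm{avg}\,(1+\sigma\theta_j)\Delta(j,\sigma).$$
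Both are equalities when the null action always has reward $1$. In that case the $\Delta(j,\sigma)$ can be chosen freely in $[0,1]$.

Every feasible reward therefore satisfies
$$\mathrm{avg}\,\Delta(j,\sigma)\le\tfrac12-\mathrm{avg}\,\sigma\theta_j\Delta(j,\sigma)\le\tfrac12(1+F).$$
To attain equality, set $\Delta(j,\sigma)=\mathbb 1\{\sigma\theta_j<0\}$ on hidden cells. These cells contribute at most $1/6$ to $\mathrm{avg}\,(1+\sigma\theta_j)\Delta(j,\sigma)$. A common value in $[0,3/4]$ on the other cells brings this average to exactly $1/2$.

Hence $M^+=H'(1+F)/2$. Apply (20) with $\rho=2t/H'$ and $a=4\epsilon/H'$. The zero reward has margin $t$.

**Lemma 5.** *There are absolute constants $c_0,k_0>0$ with the following property. Let $k\ge k_0$, let $D$ be the least even integer with $2^D\ge20k$, and let $\kappa\in[0,1/2]$ and $\beta\in(0,1/2]$. The data consist of two parts.*

- *The first has a law that does not depend on $\theta$. It includes counts $m_1,\dots,m_k$, each marginally $\mathrm{Binomial}(n,q)$.*
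- *Given the first part, the second consists of independent signs: $m_j$ of them with mean $\kappa+\theta_j$, for each $j$.*

*Suppose an estimator is within $c_0\beta/D$ of $\|\theta\|_1/k$ with probability at least $4/5$, for every $\theta\in[-\beta,\beta]^k$. Then $n>D/(32q\beta^2)$.*

Taking $\beta=\Theta(aD)$ gives (20).

*Proof.* We use [1, Lemma 1] together with Bernstein's theorem, also stated there, that the best uniform approximation of $|u|$ on $[-1,1]$ by polynomials of degree $D$ has error $\Theta(1/D)$. They provide probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $D$ and
$$\int|u|\,d\mu_1-\int|u|\,d\mu_0\ge5c_0/D.$$
Under prior $i\in\{0,1\}$, draw the $\theta_j/\beta$ independently from $\mu_i$. Suppose that $nq\beta^2\le D/32$.

Take as reference the law of $m$ independent signs with mean $\kappa$. Under it, the variables $\zeta_l=(\sigma_l-\kappa)/\sqrt{1-\kappa^2}$ are independent, with mean $0$ and variance $1$. The density of $m$ signs with mean $\kappa+\theta_j$ is
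$$\prod_{l=1}^m\Big(1+\frac{\theta_j\zeta_l}{\sqrt{1-\kappa^2}}\Big).$$
Expand this product in the orthonormal monomials of the $\zeta_l$, and average over $\theta_j$. The terms of degree at most $D$ agree under the two priors. Since $1/(1-\kappa^2)\le2$, Cauchy–Schwarz bounds the total variation between the two mixtures by
$$\Big(\sum_{l>D}\binom ml(2\beta^2)^l\Big)^{1/2}.$$

We have $\mathbb E\binom{m_j}l\le(enq/l)^l$. Given the first part of the data, the cells are independent. Summing over cells and using Jensen's inequality, the total variation between the two laws of the data is at most
$$k\Big(\sum_{l>D}(e/16)^l\Big)^{1/2}\le k\,2^{-D}\le\frac1{20}.$$

On the other hand, for $k\ge k_0$, Chebyshev's inequality puts $\|\theta\|_1/k$ within $c_0\beta/D$ of its prior mean with probability at least $19/20$. So the estimator is within $2c_0\beta/D$ of that mean with probability at least $3/4$. The two means differ by at least $5c_0\beta/D$. The total variation is therefore at least $1/2$, a contradiction. ∎

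### C.2 Exploration: Part (d)

Let $H_1=\lfloor H/2\rfloor$, $H_2=H-H_1$ and $\kappa=t/H_2\le1/8$. Let $\kappa'=\kappa(1+10\epsilon/H_2)$. Since $10\epsilon\le H_2$, we have $\kappa'\le1/4$.

**The expert's environment.** We use five states $s_0,\mathsf e,\mathsf g,\mathsf b,\mathsf o$ and a complete binary tree with at least $S/8$ leaves. Unspecified actions behave like action 1.

- At $s_0$, action 1 stays and action 2 enters the root. At stage 1 only, action 3 leads to $\mathsf e$.
- Inside the tree, actions 1 and 2 lead to the two children.
- At a leaf, every action leads to $\mathsf g$ with probability $\frac12+\kappa$, and otherwise to $\mathsf b$.
- State $\mathsf e$ loops until stage $H_1$, when it moves to $\mathsf g$ or $\mathsf b$ with equal probability.
- States $\mathsf g$ and $\mathsf b$ are absorbing. State $\mathsf o$ is unreachable.

An *arm* is a reachable triple $(h,\text{leaf},a)$ with $h\le H_1$. Since $H\ge C\log S$, there are $\Omega(SAH)$ arms. An episode pulls at most one arm. Call this environment the *base*. For each arm, define an *alternative* in which that arm leads to $\mathsf g$ with probability $\frac12+\kappa'$.

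**Feedback.** The expert plays action 3 at stage 1 and action 1 afterwards. It has two equally likely trajectories, $\omega^E_{\mathsf g}$ and $\omega^E_{\mathsf b}$.

For each arm, consider the policy that walks to it, pulls it, and then plays action 1. Call its two trajectories $\omega_{\mathsf g}$ and $\omega_{\mathsf b}$. We include the comparisons
$$\langle d^{\omega^E_{\mathsf g}}-d^{\omega_{\mathsf g}},r\rangle\le0,\qquad\langle d^{\omega^E_{\mathsf b}}-d^{\omega_{\mathsf b}},r\rangle\le0,$$
posed in a known copy of the base. Neither the comparisons nor the demonstrations distinguish the instances.

To check the margin, give reward $t/(2H_1)$ to every triple with $h\le H_1$ that the expert does not visit, and reward zero elsewhere. Every comparison then has slack $t/2$, and $\mathrm{Sub}_1=t/2$. So all constraints have margin $t/2$.

**Application.** The target environment is known. It starts at $\mathsf o$ and stays there until stage $H_1$. At that stage, action 1 leads to $\mathsf g$ and action 2 to $\mathsf b$, both absorbing. Policy $\pi^1$ always plays action 1. Policy $\pi^2$ differs only by playing action 2 at stage $H_1$. Thus
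$$\langle c,r\rangle=r_{H_1}(\mathsf o,1)-r_{H_1}(\mathsf o,2)+R(r),\qquad R(r)=\sum_{h>H_1}\big(r_h(\mathsf g,1)-r_h(\mathsf b,1)\big).$$

**Separation.** In the base, give reward 1 to $(H_1,\mathsf o,1)$ and to state $\mathsf g$ after stage $H_1$, and zero elsewhere. The comparisons hold with equality, and $\mathrm{Sub}_1=\kappa H_2=t$. Hence $M^+\ge1+H_2$.

In an alternative, let $r$ be feasible. By the comparisons, the policy that pulls the modified arm has return at least
$$\big(\tfrac12+\kappa'\big)\langle d^{\omega^E_{\mathsf g}},r\rangle+\big(\tfrac12-\kappa'\big)\langle d^{\omega^E_{\mathsf b}},r\rangle.$$
This equals the expert's return plus $\kappa'R(r)$. So $\kappa'R(r)\le t$, and
$$M^+\le1+\frac{H_2}{1+10\epsilon/H_2}\le1+H_2-5\epsilon.$$

**Change of measure.** An estimate of $M^+$ within $2\epsilon$ distinguishes the base from every alternative, with error probability at most $2\delta$. Let $N_{\rm arm}$ count the pulls of a given arm. The chain rule and data processing for relative entropy, in the form valid for adaptive sampling and stopping [9, Lemma 1], give
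$$\mathbb E_{\rm base}[N_{\rm arm}]\cdot\mathrm{kl}\big(\tfrac12+\kappa,\tfrac12+\kappa'\big)\ge\mathrm{kl}(1-2\delta,2\delta)=\Omega\big(\log(1/\delta)\big).$$
The divergence on the left is $O((\kappa'-\kappa)^2)=O(t^2\epsilon^2/H^4)$. Summing over the $\Omega(SAH)$ arms yields
$$\mathbb E_{\rm base}\,N_{{\rm D},1}=\Omega\Big(\frac{SAH^5}{t^2\epsilon^2}\log\frac1\delta\Big).\qquad∎$$
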